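# Private Linear Computation for Coded Databases Can Cost More Than Retrieval, but Less Than Twice as Much

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare private linear computation (PLC) with private information retrieval (PIR) when messages are encoded separately by an arbitrary linear code over $\mathbb F_q$ and stored on noncolluding databases. For every code and every set of candidate linear functions of rank $r$, we prove that the PLC capacity is at least $r/(2r-1)$ times the PIR capacity for $r$ messages. The proof is a black-box reduction, which also applies to nonlinear PIR protocols. When all linear functions are candidates, it is optimal among nonadaptive linear reductions up to a factor $1-1/q$. We also show that some loss is unavoidable. Over every finite field there is a $[10,4]$ code with two-message PIR capacity $24/35$, whose capacity drops to $21/31$ when the sum of the two messages becomes a third candidate. For every $q$ and $r\ge2$, the worst-case ratio of the two capacities exceeds $32/31$, and it exceeds $1.119$ for large $r$. The capacity converses hold for all zero-error protocols, linear or not.

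## I. Introduction

In private information retrieval (PIR), a user downloads one of several stored messages without revealing which one [1]. The capacity of PIR from noncolluding databases was determined for replicated storage in [2] and for maximum distance separable (MDS) codes in [3]. The same expression holds for the larger class of MDS-PIR capacity-achieving codes [4], [5]. For codes outside this class, [5] gives asymmetric protocols whose rates depend on the structure of the code.

In private linear computation (PLC), the user wants one of several linear combinations of the messages [6], [7]. Sun and Jafar [6] found that the additional candidates cost nothing under replication, and Obead and Kliewer [8] extended this to MDS codes. Obead, Lin, Rosnes, and Kliewer [9], [10] then proved that, for every $[n,k]$ MDS-PIR capacity-achieving code and all candidate sets of rank $r$, the PLC capacity is
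$$\Big(1-\frac kn\Big)\Big[1-\Big(\frac kn\Big)^r\Big]^{-1}.$$
This is the PIR capacity for $r$ messages. Schemes for polynomial functions and colluding databases appear in [11], [12].

These results leave open whether computation is free for an arbitrary linear code and, if it is not, how much it can cost. The equalities above are proved by building a PLC protocol that meets a known converse, so their method does not apply to a general code. Treating $\mu$ candidates as $\mu$ separate messages works for every code, but can lose a factor $\mu/r$, which is unbounded.

In this work, we show that computation is not always free, and that its overhead is always less than two. The upper bound comes from a reduction that uses any PIR protocol as a subroutine, so neither capacity needs to be known. The lower bounds come from an explicit family of codes. For a subfamily we determine both capacities exactly, which shows that the PLC capacity is not a function of the code and the rank alone. We know of no earlier separation of the two problems for linearly coded storage.

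The reduction adapts the diagonal array codes of Ye and Barg [13, Constr. 2], which repair a node from sums taken along one digit of an index. Here the candidates, with their prescribed linear dependencies, take the place of the failed nodes, and a change of basis turns the sums into plain reads. The related tradeoff between storage and access for a linear function of scalar data is studied in [14]. Our bound on reductions is a weighted form of the cut-set argument of [15]. Our capacity converses use data processing for sums of independent variables, in the manner of entropic sumset inequalities [16].

## II. Definitions and Problem Statement

### A. Notation and System Model

We write $[a:b]=\{a,\dots,b\}$ and measure entropy in $q$-ary units. The messages $W^{(1)},\dots,W^{(f)}$ are independent uniform $\beta\times k$ matrices over $\mathbb F_q$. Each row is encoded by an $[n,k]$ linear code $\mathscr C$. Database $j$ stores the $j$-th symbol of every resulting codeword, and we denote its content by $C_j$.

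For $v\in\mathbb F_q^f$, let $X^v=\sum_i v_iW^{(i)}$. For a subspace $\mathcal U$, let $X^{\mathcal U}=(X^v)_{v\in\mathcal U}$. The same superscripts apply to coded symbols. For example, $C_j^v$ is the $j$-th coded column of $X^v$, which database $j$ can compute.

### B. Private Linear Computation

The candidates form a set $\mathcal V$ of $\mu$ nonzero vectors, of rank $r$. To obtain $X^v$, $v\in\mathcal V$, the user draws queries $Q_1,\dots,Q_n$ independently of the messages. Database $j$ returns $A_j$, a fixed function of $(Q_j,C_j)$.

**Definition 1.** A PLC protocol must satisfy the following conditions.

- *Privacy:* for each $j$, the distribution of $Q_j$ does not depend on $v$.
- *Recovery:* $X^v$ is a function of the queries and the answers.

Its download is $\mathsf D=\sum_jH(A_j|Q_j)$, and its rate is $\beta k/\mathsf D$. The supremum of the rate over all $\beta$ and all protocols is $\mathsf C_{\rm PLC}(\mathscr C,\mathcal V)$. When the candidates are $t$ independent messages, we write $\mathsf C_{\rm PIR}(\mathscr C,t)$.

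By privacy, $\mathsf D$ does not depend on $v$. Our converses also hold if $\mathsf D$ is replaced by $\sum_jH(A_j)$ or by the number of downloaded symbols, since these are no smaller.

We may assume that $f=r$. Indeed, each database can apply an invertible change of the messages, after which $W^{(1)},\dots,W^{(r)}$ are candidates and span all the others. A protocol may ignore the remaining messages. Conversely, conditioning reduces entropy, so they can be fixed at some value without increasing $\mathsf D$. The same argument gives
$$\mathsf C_{\rm PLC}(\mathscr C,\mathcal V)\le \mathsf C_{\rm PIR}(\mathscr C,r).\tag{1}$$

### C. Black-Box Reductions

**Definition 2.** A *linear $t$-ary reduction* consists of a fixed list of *calls*. Call $i$ has $t$ *virtual messages*, each made of $n_i$ fixed linear combinations of the $r\beta$ message rows. For every $v\in\mathcal V$, it must be possible to choose one virtual message in each call so that the chosen rows span all rows of $X^v$. The *factor* of the reduction is $\sum_in_i/\beta$.

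Row operations commute with encoding, so each database can compute its coded share of every virtual message. The user can therefore make each choice privately with a $t$-message PIR protocol.

### D. A Family of Storage Codes

**Definition 3.** Let $m,\kappa,\ell\ge2$. The information symbols of $\mathscr C_{m,\kappa,\ell}$ are $x_1,\dots,x_m$ and $y_{i,h}$, for $i\in[1:m-1]$ and $h\in[1:\kappa]$. Put
$$\sigma_i=\sum_{h=1}^{\kappa}y_{i,h}\quad(i<m),\qquad \sigma_m=-\sum_{i<m}\sigma_i.$$
There are $2m$ *ring databases*, arranged in $m$ pairs. Database $(i,1)$ stores $x_i$, and database $(i,2)$ stores $\sigma_i-x_i$. In addition, each $y_{i,h}$ is stored on $\ell$ *auxiliary databases* of its own.

The code is defined over every field and has dimension $k=m+(m-1)\kappa$. The ring symbols sum to zero, and any $2m-1$ of them are linearly independent. A codeword is determined by all the $y_{i,h}$ together with one symbol from each pair.

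## III. The Overhead of PLC for Arbitrary Linear Codes

Our first result holds for all linear codes.

**Theorem 1.** For every linear code $\mathscr C$, every candidate set $\mathcal V$ of rank $r$, and every $t\ge1$,
$$\frac{t}{t+r-1}\,\mathsf C_{\rm PIR}(\mathscr C,t)\le \mathsf C_{\rm PLC}(\mathscr C,\mathcal V)\le \mathsf C_{\rm PIR}(\mathscr C,r).$$
In particular, $\mathsf C_{\rm PIR}(\mathscr C,r)\le(2-1/r)\,\mathsf C_{\rm PLC}(\mathscr C,\mathcal V)$.

The lower bound is obtained by a linear $t$-ary reduction of factor $(t+r-1)/t$. If the underlying PIR protocol is private against some sets of colluding databases, so is the resulting PLC protocol. As $q$ grows, the factor becomes optimal.

**Theorem 2.** For $r\ge2$ and $\mathcal V=\mathbb F_q^r\setminus\{0\}$, every linear $t$-ary reduction has factor at least $(1-1/q)(t+r-1)/t$.

Next, we show that (1) can be strict.

**Theorem 3.** Let $\ell\ge2$, and let $\mathscr C$ be the $[2\ell+4,4]$ code $\mathscr C_{2,2,\ell}$ over any finite field. For the candidates $W^{(1)}$, $W^{(2)}$, and $W^{(1)}+W^{(2)}$,
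$$\mathsf C_{\rm PIR}(\mathscr C,2)=\frac{8\ell}{11\ell+2},\qquad \mathsf C_{\rm PLC}(\mathscr C,\mathcal V)=\frac{7\ell}{10\ell+1}.$$
The second value is strictly smaller for $\ell\ge3$.

For $\ell=3$, the capacities are $24/35$ and $21/31$. The gap does not vanish as the rank grows.

**Theorem 4.** Let $\Omega(q,r)$ be the supremum of $\mathsf C_{\rm PIR}(\mathscr C,r)/\mathsf C_{\rm PLC}(\mathscr C,\mathcal V)$ over all linear codes over $\mathbb F_q$ and all candidate sets of rank $r$. For every $q$ and every $r\ge2$,
$$\frac{32}{31}<\Omega(q,r)\le2-\frac1r.$$
Moreover,
$$\liminf_{r\to\infty}\Omega(q,r)\ge\frac{2}{3-2e^{-1/2}}>1.119.$$

Section IV gives the protocols and proves Theorem 1. Section V gives the converses and completes the other proofs.

## IV. Achievable Schemes

### A. Reduction from PLC to PIR

Take any $t$-message PIR protocol for $\mathscr C$, with $\beta_0$ rows and download $\mathsf D_0$. Let $\mathbb E$ be an extension of $\mathbb F_q$ of degree $\nu$, chosen below. We view $\nu$ rows over $\mathbb F_q$ as one row over $\mathbb E$. Multiplication by an element of $\mathbb E$ is then a row operation over $\mathbb F_q$.

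Split each message into $t^\mu$ blocks of $\beta_0$ rows over $\mathbb E$, so that $\beta=t^\mu\nu\beta_0$. Index the blocks by $z=(z_u)_{u\in\mathcal V}\in\mathbb Z_t^{\mathcal V}$, and write $X^u(z)$ for block $z$ of $X^u$.

***1) Precoding:*** For $i\in[1:t+r-1]$, define
$$Y_i(z)=\sum_{u\in\mathcal V}\alpha_{i,u,z_u}X^u(z),\qquad \alpha_{i,u,h}\in\mathbb E.$$
A *$v$-line* is a set of $t$ indices that agree outside coordinate $v$.

**Lemma 1.** The field $\mathbb E$ and the coefficients can be chosen so that:

1. For every $v\in\mathcal V$ and every $v$-line, the $t+r-1$ sums of $Y_1,\dots,Y_{t+r-1}$ over the line determine $X^v$ on the line.
2. For each $i$, the blocks $Y_i(z)$ are independent and uniform.

*Proof.* Let the line be $\{z(h):h\in\mathbb Z_t\}$, where $z(h)_v=h$ and $z(h)_u=z_u$ for $u\ne v$. Put $\bar X^u=\sum_hX^u(z(h))$. Then
$$\sum_hY_i(z(h))=\sum_h\alpha_{i,v,h}X^v(z(h))+\sum_{u\ne v}\alpha_{i,u,z_u}\bar X^u.\tag{2}$$
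Extend $v$ to a basis by $u_1,\dots,u_{r-1}\in\mathcal V$. Each $\bar X^u$ is a fixed linear combination of $\bar X^v,\bar X^{u_1},\dots,\bar X^{u_{r-1}}$, and $\bar X^v=\sum_hX^v(z(h))$. Thus (2) is a square system in the $t$ unknowns $X^v(z(h))$ and the $r-1$ unknowns $\bar X^{u_l}$.

Its determinant is a nonzero polynomial in the coefficients. To see this, set $\alpha_{h+1,v,h}=1$ for $h\in[0:t-1]$, set $\alpha_{t+l,u_l,z_{u_l}}=1$ for $l\in[1:r-1]$, and set all other coefficients to zero. The matrix is then the identity.

Different indices $z$ involve different message blocks. Hence the second claim holds if every vector $\sum_u\alpha_{i,u,z_u}u$ is nonzero, and each such vector has a coordinate that is a nonzero polynomial. We have imposed finitely many nonvanishing conditions, so all of them can be met in a large enough extension field. ∎

***2) Change of Basis:*** Let $\Pi$ be the invertible map on arrays indexed by $\mathbb Z_t$ that replaces entry $0$ by the sum of all entries and keeps the other entries. Apply $\Pi$ to $Y_i$ along each of the $\mu$ coordinates, and call the result $\hat Y_i$.

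The blocks $\hat Y_i(z)$ with $z_v=0$ are the image of the $v$-line sums of $Y_i$ under the invertible map $\Pi^{\otimes(\mu-1)}$. By Lemma 1,
$$\{\hat Y_i(z): z_v=0,\ i\in[1:t+r-1]\}\ \text{ determines }X^v.\tag{3}$$
For each $i$, the blocks $\hat Y_i(z)$ are again independent and uniform.

***3) Query Generation:*** Partition $\mathbb Z_t^{\mathcal V}$ into the $t^{\mu-1}$ diagonals $\{z+h(1,\dots,1):h\in\mathbb Z_t\}$. For each $i$ and each diagonal, make one call whose virtual messages are the $t$ blocks of $\hat Y_i$ on that diagonal.

Every diagonal contains exactly one index with $z_v=0$. The user retrieves that block by $\nu$ runs of the PIR protocol. All runs use independent randomness.

***4) Recovery, Privacy, and Rate:*** Recovery follows from (3). The queries seen by a database, or by a colluding set that the PIR protocol tolerates, are independent across runs. In each run their distribution does not depend on the requested index, which proves privacy.

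Each run operates on $t$ independent uniform messages encoded by $\mathscr C$. Therefore
$$\frac{\mathsf D}{\beta}\le\frac{(t+r-1)t^{\mu-1}\nu\,\mathsf D_0}{t^\mu\nu\beta_0}=\frac{t+r-1}{t}\cdot\frac{\mathsf D_0}{\beta_0}.$$
Together with (1), this proves Theorem 1. ∎

### B. Protocols for $\mathscr C_{2,2,\ell}$

We treat both cases of Theorem 3 together, with $\mu=2$ for PIR and $\mu=3$ for PLC. Any two candidates are linearly independent. Let $a$ be the desired one.

The user privately draws a uniform invertible $\beta\times\beta$ matrix. Below, "row $\rho$" means the combination of stored rows given by row $\rho$ of that matrix. At a given database, $v[\rho]$ denotes its symbol of $X^v$ in row $\rho$. A *double* in row $\rho$ requests that row of both messages and costs two symbols. The sign $*$ denotes a *free* row, to be assigned afterwards.

***1) Block I:*** Take a new row $\rho$ and a candidate $b\ne a$. Request a double in row $\rho$ from $(1,1)$, from $(2,1)$, and from one copy each of $y_{1,1}$ and $y_{1,2}$. Request $a[*]+b[\rho]$ from each of the other $2\ell$ databases.

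The doubles come from an information set, so they reveal row $\rho$ of both messages and cancel every $b[\rho]$. The block costs $2\ell+8$ symbols. Besides row $\rho$, it yields one free symbol of $X^a$ from each pair and $\ell-1$ free symbols of each $y_{1,h}$.

***2) Block II:*** Take a new row $\rho_b$ for each $b\ne a$, and make the following requests.

| Database | Requests |
|---|---|
| $(1,1)$ and $(2,1)$ | a double in row $\rho_b$, for each $b\ne a$ |
| $(1,2)$ | $b[\rho_b]$ for each $b\ne a$, and one $a[*]$ |
| $(2,2)$ | $a[*]+b[\rho_b]$ for each $b\ne a$ |

The ring symbols sum to zero, so the user can cancel $b[\rho_b]$ at $(2,2)$. Now repeat these requests on new rows, with the two pairs exchanged.

The whole block costs $12\mu-10$ symbols. It yields a symbol of $X^a$ from both pairs in $2(\mu-1)$ rows, and $\mu$ free symbols from each pair.

***3) Assembly:*** Put $N=3\mu-2$ and $\beta=N\ell$. Use Block I $N$ times and Block II $\ell-2$ times.

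The $N(\ell-1)$ free symbols of each $y_{1,h}$ are assigned to the $N(\ell-1)$ rows that were not taken by Block I. The number of rows taken by neither block is
$$N\ell-N-2(\mu-1)(\ell-2)=N+\mu(\ell-2).$$
This equals the number of free symbols of each pair, and we assign those symbols to these rows. Every row of $X^a$ is then recovered.

***4) Privacy and Rate:*** No row occurs twice at a database. The numbers of doubles, of sums, and of single symbols of each candidate at that database do not depend on $a$. List the requests by type.

A sum $a[\rho]+b[\rho']$ is sent as two coefficient vectors, one for each message. They are an invertible linear transform of the vectors defining $\rho$ and $\rho'$. Hence the coefficient vectors in a query form a uniformly random linearly independent tuple, whatever $a$ is.

The download is $N(2\ell+8)+(\ell-2)(12\mu-10)$. For $\mu=2$, this is $22\ell+4$ symbols for $16\ell$ desired symbols. For $\mu=3$, it is $40\ell+4$ symbols for $28\ell$ desired symbols. These are the rates in Theorem 3.

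### C. A PIR Protocol for $\mathscr C_{m,\kappa,\ell}$

**Lemma 2.** With $r\ge2$ messages stored using $\mathscr C_{m,\kappa,\ell}$, there is a PIR protocol with
$$\frac{\mathsf D}{\beta}\le2m^2\Big[1-\Big(1-\frac1{2m}\Big)^r\Big]+(m-1)\kappa\frac{\ell}{\ell-1}.\tag{4}$$

*Proof.* Each $y_{i,h}$ is retrieved from its $\ell$ copies by the protocol of [2], whose rate is at least $1-1/\ell$. This gives the second term.

On the ring we use the query structure of [3] for a single parity-check code, with the desired symbols placed differently. Let $N=2m$ and $\beta=2N^{r-1}$. Permute the rows of each message independently and uniformly, and let $\theta$ be the desired index.

Request $(N-1)^{r-1}$ single symbols of message $\theta$ from every ring database. Then, for every nonempty $\mathcal J\subseteq[1:r]\setminus\{\theta\}$ and every ring database $j$, do the following $(N-1)^{r-|\mathcal J|-1}$ times:

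- Take a new row of each message in $\mathcal J$, and request the sum of these symbols from the $N-1$ ring databases other than $j$.
- From $j$, request the same sum plus a symbol of message $\theta$.

The parity check cancels the undesired sum at $j$. Each undesired message uses $N^{r-1}\le\beta$ rows, and each database delivers $N^{r-1}$ desired symbols. Assign those of $(i,1)$ to the first half of the rows and those of $(i,2)$ to the second half. Every row then has a symbol from each pair.

For every nonempty subset $\mathcal J$ of the messages, each database is asked for $(N-1)^{r-|\mathcal J|}$ sums of type $\mathcal J$, and no symbol is repeated. Listing the sums by type therefore gives privacy. The ring download is $N(N^r-(N-1)^r)$, which gives the first term. Finally, repeat the component protocols to reach a common number of rows. ∎

## V. Converse Proofs

### A. General Inequalities for $\mathscr C_{m,\kappa,\ell}$

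Fix any PLC protocol and a desired candidate $a$. In Sections V-A to V-C, all entropies are conditioned on the queries and divided by $\beta$. The letters $x_i,y_{i,h},\sigma_i$ now denote the arrays of these symbols over all rows and messages.

We use two elementary facts. Linearly independent code symbols give independent arrays, also when conditioned on any $X^{\mathcal U}$. Further, a collection of arrays depends on $X^{\mathcal U}$ only through its own $\mathcal U$-components.

Let $P_i$ be the answers of pair $i$, let $T=(P_1,\dots,P_m)$, and let $B$ be all auxiliary answers. For a subspace $\mathcal U$, define
$$g_j(\mathcal U)=H(A_j|X^{\mathcal U}),\qquad G(\mathcal U)=\sum_{j\text{ in the ring}}g_j(\mathcal U).$$
The value $g_j(\mathcal U)$ is determined by the distribution of $Q_j$. By privacy, it does not depend on $a$. Writing a vector for its span, put
$$d=G(0),\qquad s=G(a),\qquad p=d-s,$$
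$$\eta=H(B|X^a),\qquad \Delta=s-H(T|B,X^a),$$
$$\lambda=\sum_iI(\sigma_i;P_i|X^a),\qquad w=\sum_iI(\sigma_i^a;P_i),\qquad E=\eta+s-\Delta.$$

Here $\Delta$ measures the gain from interference cancellation, and $\lambda$ measures the alignment of the interference within pairs. The quantity $w$ is the desired information that the pairs spend on $\sigma_i$ instead of $x_i$. The converses show that, with dependent candidates, alignment forces such waste or additional download.

**Lemma 3.** Every protocol satisfies
$$\mathsf D/\beta\ge k+E,\tag{5}$$
$$p+\Delta\ge m+w,\tag{6}$$
$$\Delta\le\lambda/m+\eta/\kappa,\tag{7}$$
$$2\lambda\le s.\tag{8}$$

*Proof.* By recovery, $\mathsf D/\beta\ge H(T,B)=k+H(T,B|X^a)=k+E$. This is (5).

The arrays $x$ are independent of $(y,B)$, and the two answers in a pair are independent. Using recovery again,
$$\begin{aligned}m&=I(x^a;T|B,y^a)=H(T|B,y^a)-H(T|B,X^a)\\&\le\sum_iH(P_i|\sigma_i^a)-s+\Delta=d-w-s+\Delta.\end{aligned}$$
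This is (6).

For (7), write $\Delta=[s-H(T|X^a)]+I(T;B|X^a)$. Fix a pair $i$ and a ring database $j$ outside it. Let $\mathcal J$ be the remaining $2m-3$ ring databases. Any $2m-1$ ring contents are independent, and $C_j=-\sigma_i-\sum_{l\in\mathcal J}C_l$. Hence
$$\begin{aligned}s-H(T|X^a)&=I(A_j;P_i,A_{\mathcal J}|X^a)\\&\le I(C_j;P_i|C_{\mathcal J},X^a)=I(\sigma_i;P_i|X^a).\end{aligned}$$
Averaging over $i$ bounds the bracket by $\lambda/m$.

Next, let $B_{i,h}$ be the answers of the copies of $y_{i,h}$, so that $\eta=\sum_{i,h}H(B_{i,h}|X^a)$. The answers $T$ are a function of $(x,\sigma)$, and $\sigma_i$ is independent of any $\kappa-1$ of its summands. Therefore
$$I(T;B|X^a)\le\sum_{i<m}I(\sigma_i;B_{i,1},\dots,B_{i,\kappa}|X^a)\le\sum_{i<m}\min_hH(B_{i,h}|X^a)\le\frac\eta\kappa.$$
This proves (7).

Finally, either answer of pair $i$ is by itself independent of $\sigma_i$ given $X^a$. Thus $I(\sigma_i;P_i|X^a)$ is at most the entropy of the other answer given $X^a$. Adding these two bounds over all pairs gives (8). ∎

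To use the dependencies between the candidates, define
$$\Psi(\mathcal U'|\mathcal U)=\sum_iH(\sigma_i^{\mathcal U'}|X^{\mathcal U},P_i).$$
If $\mathcal B$ is any complement of the span of $a$, then
$$w=m-\Psi(a|0),\qquad \lambda=(r-1)m-\Psi(\mathcal B|a).\tag{9}$$

**Lemma 4.** If $\mathcal U\cap\mathcal U'=0$, then
$$0\le\Psi(\mathcal U'|0)-\Psi(\mathcal U'|\mathcal U)\le G(\mathcal U)+G(\mathcal U')-G(\mathcal U+\mathcal U')-G(0).$$

*Proof.* Consider a pair with contents $Z_1,Z_2$ and answers $A_1,A_2$. Its contribution to the difference is
$$I(Z_1^{\mathcal U'}+Z_2^{\mathcal U'};Z_1^{\mathcal U},Z_2^{\mathcal U}|A_1,A_2)\ge0.$$
Since $(Z_1,A_1)$ and $(Z_2,A_2)$ are independent, data processing bounds this by $\sum_{j=1}^2I(Z_j^{\mathcal U'};Z_j^{\mathcal U}|A_j)$. The variables $Z_j^{\mathcal U}$ and $Z_j^{\mathcal U'}$ are independent, so
$$\begin{aligned}I(Z_j^{\mathcal U'};Z_j^{\mathcal U}|A_j)&=I(A_j;Z_j^{\mathcal U'}|Z_j^{\mathcal U})-I(A_j;Z_j^{\mathcal U'})\\&=g_j(\mathcal U)-g_j(\mathcal U+\mathcal U')-g_j(0)+g_j(\mathcal U').\end{aligned}$$
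Summing over the pairs proves the lemma. ∎

### B. Converse for Theorem 3

Here $m=\kappa=r=2$ and $k=4$. Let $b\ne a$ be a candidate.

Given $(y,X^b)$, the arrays $x_1^a,x_2^a$ are independent and uniform, $B$ is constant, and $P_i$ is a function of $x_i^a$. Recovery therefore forces $P_i$ to determine $x_i^a$, so
$$H(P_i|\sigma_i,X^b)\ge H(P_i|y,X^b)\ge1.\tag{10}$$
In particular, $G(b)\ge2$.

Put $F(b)=\sum_{j\text{ auxiliary}}g_j(b)$. Recovery also gives
$$4\le H(T,B|X^b)\le G(b)+F(b),$$
$$4=I(X^a;B)+I(X^a;T|B)\le F(b)+p+\Delta.$$
The second line uses $I(X^a;B)\le I(X^a;B|X^b)\le F(b)$ and $H(T|B)\le d$.

For each desired $a$, we have $F(a)\le\ell\eta$, because each of the $\ell$ copies of $y_{1,h}$ contributes at most $H(B_{1,h}|X^a)$.

Now average over all ordered pairs $(a,b)$ of distinct candidates, and keep the same letters for the averages. Since $F$ and $G$ do not depend on the desired candidate, we obtain
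$$s\ge2,\qquad s+\ell\eta\ge4,\qquad p+\Delta+\ell\eta\ge4.\tag{11}$$
The inequalities of Lemma 3 are linear, so they also hold for the averages.

***1) Two Candidates:*** By (7) and (8), $4\Delta\le s+2\eta$. Thus, by (11),
$$4E\ge3s+2\eta=\Big(3-\frac2\ell\Big)s+\frac2\ell(s+\ell\eta)\ge6+\frac4\ell.$$
By (5), $\mathsf D/\beta\ge(11\ell+2)/(2\ell)$. The rate is therefore at most $8\ell/(11\ell+2)$.

***2) Three Candidates:*** Let the candidates be $a,b,c$, with $a$ desired. Applying (10) to $c$ gives
$$\Psi(b|c)=\sum_i\big[H(\sigma_i|X^c)+H(P_i|\sigma_i,X^c)-H(P_i|X^c)\big]\ge4-G(c).$$
We have $G(\mathbb F_q^2)=0$. By (9) and two applications of Lemma 4,
$$\begin{aligned}2-\lambda=\Psi(b|a)&\ge\Psi(b|0)-G(a)-G(b)+d\\&\ge\Psi(b|c)-G(a)-G(b)+d\\&\ge4-G(a)-G(b)-G(c)+d.\end{aligned}$$
After averaging, the right side is $4-3s+d$. Since $d=s+p$, this gives
$$2s-p-\lambda\ge2.\tag{12}$$
Now use the identity
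$$7E=3(2s-p-\lambda)+(s-2\lambda)+5(\lambda+\eta-2\Delta)+3(p+\Delta)+2\eta.$$
The first term is at least $6$ by (12). The second and third are nonnegative by (8) and (7). By (6) and (11),
$$3(p+\Delta)+2\eta=\Big(3-\frac2\ell\Big)(p+\Delta)+\frac2\ell(p+\Delta+\ell\eta)\ge6+\frac4\ell.$$
Hence $7E\ge12+4/\ell$, and (5) gives $\mathsf D/\beta\ge(40\ell+4)/(7\ell)$. The rate is at most $7\ell/(10\ell+1)$. With Section IV-B, this proves Theorem 3. ∎

### C. Proof of Theorem 4

The upper bound is part of Theorem 1. For the lower bounds, take $\mathcal V=\mathbb F_q^r\setminus\{0\}$ and $\kappa=r$. Draw a uniform ordered basis $(a,b_2,\dots,b_r)$, with $a$ desired. All quantities below are averaged over this choice.

Let $G_h$ be the average of $G$ over subspaces of dimension $h$, and put $p_h=G_{h-1}-G_h$. Then $p_1=p$ and $\sum_hp_h=d$.

Suppose that $\mathcal U$ and $\mathcal U'$ are uniformly chosen independent subspaces of dimensions $h-1$ and $1$, in either order. The upper bound in Lemma 4 then averages to $p_h-p$. In particular, $p_h\ge p$. Define
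$$\tau=\sum_{h=2}^r(p_h-p),\qquad\text{so that}\qquad s=(r-1)p+\tau.$$
Each ring database stores one normalized unit of each message, so $p_r=G_{r-1}\le2m$. Thus $p_r-p\le\min\{\tau,2m\}$.

**Lemma 5.** $\lambda\le(r-1)w+\tau+\min\{\tau,2m\}$.

*Proof.* Let $\mathcal B=\operatorname{span}(b_2,\dots,b_r)$ and $\mathcal U_h=\operatorname{span}(b_2,\dots,b_{h-1},b_h-a)$. The space $\mathcal U_h$ is uniform among the $(h-1)$-dimensional subspaces that avoid $a$. Also, $b_h\equiv a$ modulo $\mathcal U_h$. The chain rule and additional conditioning give
$$\Psi(\mathcal B|0)\ge\sum_{h=2}^r\Psi(b_h|\mathcal U_h)=\sum_{h=2}^r\Psi(a|\mathcal U_h).$$
By Lemma 4 and (9), the last sum is at least $(r-1)(m-w)-\tau$. Lemma 4 also gives $\Psi(\mathcal B|a)\ge\Psi(\mathcal B|0)-(p_r-p)$. Substituting in (9) proves the claim. ∎

Using (6), and then (7) with $\kappa=r$, we get
$$\begin{aligned}E&=\eta+(r-1)p+\tau-\Delta\\&\ge\eta+(r-1)(m+w)+\tau-r\Delta\\&\ge(r-1)m+(r-1)w+\tau-\frac rm\lambda.\end{aligned}\tag{13}$$
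Note that $k+(r-1)m=r(2m-1)$.

***1) Every Rank:*** Take $m=2r$. Lemma 5 gives $\lambda/2\le(r-1)w+\tau$. By (5) and (13), every PLC protocol has $\mathsf D/\beta\ge r(2m-1)$.

The sequence $(1-1/(4r))^r$ is increasing, so it is at least $49/64$ for $r\ge2$. The first term of (4) is therefore at most $15rm/16$. Letting $\ell\to\infty$ gives
$$\Omega(q,r)\ge\frac{2m-1}{\frac{31}{16}m-1}>\frac{32}{31}.$$

***2) Large Rank:*** Take $m=r$. Lemma 5 and (13) give $E\ge(r-1)m-2m$, so every PLC protocol has $\mathsf D/\beta\ge2r^2-3r$. Comparing with (4) and letting $\ell\to\infty$ gives
$$\Omega(q,r)\ge\frac{2r^2-3r}{2r^2\big[1-(1-\frac1{2r})^r\big]+r^2-r}.$$
The right side tends to $2/(3-2e^{-1/2})$. ∎

### D. Proof of Theorem 2

We use the following form of the Schwartz–Zippel lemma.

**Lemma 6** ([17])**.** For a nonzero polynomial of degree $g$ in $r$ variables over $\mathbb F_q$, the average multiplicity of vanishing at a uniform point of $\mathbb F_q^r$ is at most $g/q$.

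Consider a reduction of factor $\gamma$, and put $\theta=1-1/q$. The rows of all its virtual messages are given by vectors $\phi_1,\dots,\phi_M\in\mathbb F_q^r\otimes\mathbb F_q^\beta$, where $M=t\gamma\beta$. They span the whole space.

Draw $v$ uniformly from $\mathbb F_q^r$, making arbitrary choices in the calls if $v=0$. Let $\delta_l$ be the probability that $\phi_l$ is chosen. Then $\sum_l\delta_l=\gamma\beta$. Order the vectors so that $\delta_1\ge\dots\ge\delta_M$.

***1) A Greedy Basis:*** Extend scalars to $\mathbb K=\mathbb F_q(\xi_1,\dots,\xi_r)$, and let $\mathcal X=\xi\otimes\mathbb K^\beta$. For $i\in[0:M]$, put $\mathcal E_i=\operatorname{span}(\phi_1,\dots,\phi_i)$ and $\pi_i=\dim(\mathcal E_i\cap\mathcal X)$. Define
$$\mathcal A=\{l:\phi_l\notin\mathcal X+\mathcal E_{l-1}\}.$$
Then $|\mathcal A|=(r-1)\beta$, and $a_i:=|\mathcal A\cap[1:i]|=\dim\mathcal E_i-\pi_i$.

Replace $\xi$ by $r$ vectors of independent indeterminates. The resulting $r$ copies of $\mathcal X$ form a direct sum, and each meets $\mathcal E_i$ in dimension $\pi_i$. Hence $\dim\mathcal E_i\ge r\pi_i$, that is,
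$$a_i\ge(r-1)\pi_i.\tag{14}$$

***2) A Cut-Set Bound:*** Let $\mathcal F_i$ be the span of the $\phi_l$ with $l\le i$ or $l\in\mathcal A$. It has codimension $\beta-\pi_i$, and $\mathcal F_i+\mathcal X$ is the whole space.

The map $u\mapsto v\otimes u \bmod\mathcal F_i$ is therefore given by a $(\beta-\pi_i)\times\beta$ matrix that is linear in $v$ and has full row rank at $v=\xi$. A nonzero maximal minor has degree $\beta-\pi_i$. At each $v$, it vanishes with multiplicity at least the loss in row rank. By Lemma 6, the average rank is at least $\theta(\beta-\pi_i)$.

The chosen vectors span $v\otimes\mathbb F_q^\beta$. The number of chosen indices $l>i$ outside $\mathcal A$ is thus at least this rank, and so
$$\sum_{l>i,\ l\notin\mathcal A}\delta_l\ge\theta(\beta-\pi_i).\tag{15}$$

***3) Summation:*** Assign weights $0\le\omega_l\le\delta_l/\theta$ to the indices outside $\mathcal A$. Start at the last index and fill each to its limit until the total is $\beta$. This is possible by (15) with $i=0$. Set all other weights to zero. By (15) and (14),
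$$\sum_{l\le i}\omega_l\le\pi_i\le\frac{a_i}{r-1}\quad\text{for all }i.$$
Since the $\delta_l$ are nonincreasing, summation by parts and the Cauchy–Schwarz inequality give
$$\sum_{l\in\mathcal A}\delta_l\ge(r-1)\sum_l\omega_l\delta_l\ge(r-1)\theta\sum_l\omega_l^2\ge\frac{(r-1)\theta\beta^2}{M-(r-1)\beta}.$$
Adding (15) with $i=0$ and dividing by $\beta$, we obtain
$$\gamma\ge\theta+\frac{\theta(r-1)}{t\gamma-r+1}.$$
If $\gamma\ge(t+r-1)/t$, the theorem holds. Otherwise the positive denominator is less than $t$, and $\gamma\ge\theta(t+r-1)/t$. ∎

## VI. Conclusion

For every linear storage code, privately computing a linear function from a candidate set of rank $r$ costs at most $2-1/r$ times as much as privately retrieving one of $r$ messages. The equality of the two capacities proved in [9] does not extend to all linear codes. It fails over every finite field and at every rank $r\ge2$, by a margin that is bounded away from zero.

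We have not determined the exact worst-case overhead, which for large $r$ lies between $1.119$ and $2$. Over large fields, Theorem 2 shows that linear black-box reductions cannot improve the factor in Theorem 1. Our reduction also uses a message size that is exponential in the number of candidates, and we do not know whether this is necessary.
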